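\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\ETG}{\mathsf{P2ETG}}
\newcommand{\LID}{\mathsf{PrefLID}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ts}{T_{\mathrm{stop}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\title{Counting Wins: A Short Proof of No-Regret Learning\\ of Stable and Super-Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wang, Etesami and Li study two-sided markets that learn their preferences from Bradley--Terry comparisons. Their main guarantee is logarithmic regret for the algorithm $\ETG$, inherited by its adaptive refinement $\LID$. Their analysis rests on an error bound of Simons and Yao for the maximum-likelihood estimate. We give a short proof that needs no such bound. One algebraic identity shows that the estimate ranks partners by their win rates, and that the expected win rates are well separated. Hoeffding's inequality then finishes the proof. For $\LID$, an induction on visit counts gives stopping dominance on every sequence of outcomes, without requiring the two algorithms to share a schedule. Some readings of the printed statements are false; we prove the corrected statements and give a counterexample for each correction.
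\end{abstract}

\section{Introduction}

Must a market estimate the strength of its preferences in order to learn a stable matching? Deferred acceptance \cite{GS} takes only rankings as input. When agents observe numerical rewards, a standard method explores until confidence intervals separate and then runs deferred acceptance \cite{KL,PG}. Basu \cite{Basu} showed that a super-stable matching \cite{Irving} certifies stability before all the intervals separate. Liu, Wang, Etesami and Li \cite{LWEL} study both kinds of certificate under pairwise feedback. For sides of sizes $N$ and $K$, horizon $T$ and preference gap $\Delta$, their Theorem~2 bounds the expected regret of $\ETG$ by
\begin{equation}\label{eq:target}
O\!\left(\frac{N}{\Delta^2}\log\frac{T}{K\Delta^2}\right).
\end{equation}
The hidden constant contains $M^2$, where $M$ is the largest ratio of two parameters of one agent \cite[\S B.3]{LWEL}. Their Theorems~1 and~3 transfer the guarantee to $\LID$.

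Their argument, the only one we know for this result, first concentrates the win counts. It passes to parameter errors through Lemma~3 of Simons and Yao \cite{SY}, converts those errors into a gap condition, solves an implicit inequality for the stopping time, and splits the regret into three parts. We work with the win counts throughout. The main proof imports two facts: deferred acceptance returns a stable matching, and Hoeffding's inequality.

\paragraph{Literature Comparison:} The ingredients are known. In a balanced tournament, maximum likelihood ranks by wins; this belongs to the classical theory \cite{Zermelo,BT,Ford}. Our scores are those of Shah and Wainwright \cite{SW}. Treating scores as bandit means, with confidence intervals, is the Borda reduction \cite{Urvoy,Jamieson,Heckel}. The outline of our regret argument follows \cite{KL,Basu}, and Theorem~\ref{thm:island} is a known characterisation of super-stability (\cite{Spieker}; see also \cite{Basu}). We prove what we need of each. Table~\ref{tab:lit} lists the closest work.

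\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Feedback & Quantity controlled & Objective\\
\midrule
\cite{SW,Heckel} & Comparisons & Win rates & Ranking\\
\cite{KL,PG,Basu} & Rewards & Mean rewards & Stable regret\\
\cite{LWEL} & Comparisons & Win counts, then parameters via \cite{SY} & Stable regret\\
This note & Comparisons & Win rates & Stable regret\\
\bottomrule
\end{tabular}
\caption{What the closest analyses estimate.}\label{tab:lit}
\end{table}

Our theorems are numbered as in \cite{LWEL}. The contributions are:
\begin{itemize}
\item \textbf{Regret from One Identity:} Theorem~\ref{thm:regret} gives the logarithmic bound with the same factor $M^2$. It allows the larger relative gap, and the learner need not know $M$.
\item \textbf{Dominance by Induction:} Theorem~\ref{thm:dom} covers adaptive schedules. The proof in \cite{LWEL} assumes a shared sampling rule.
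\end{itemize}

\paragraph{Relation to the Printed Statements:} Algorithm~2 of \cite{LWEL} does not fix a confidence rule. We place the intervals on win rates, which leaves its sampling and its estimated rankings unchanged. The parameter radius analysed in \cite{LWEL} is covered separately in \S\ref{app:mle}. We also make three corrections, justified in \S\ref{app:counter}.
\begin{enumerate}
\item The leading $N$ in \eqref{eq:target} must be $\max\{N,K\}$, since both sides learn. This changes nothing when $K=O(N)$.
\item The gap is a difference of parameters, as in \cite[\S4.1]{LWEL}. With the difference of reciprocals in \cite[\S C.3]{LWEL}, \eqref{eq:target} is false.
\item The inequality between gaps in \cite[Theorem~3]{LWEL} must be reversed.
\end{enumerate}

\section{Preliminaries}

\paragraph{Stability \& Matching:} The two sides $\A$ and $\B$ have sizes $N,K\ge2$. Put $\bar N=\max\{N,K\}$ and $\underline N=\min\{N,K\}$. An agent's \emph{partners} are the members of the other side. A \emph{profile} gives each agent a strict ranking of its partners, all of whom it prefers to being unmatched.

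\begin{definition}[Stable Matching]
A \textbf{matching} is a set of disjoint pairs in $\A\times\B$. A pair outside it \textbf{blocks} if each member is unmatched or prefers the other to its match. A matching without blocking pairs is \textbf{stable}.
\end{definition}

For every profile, the Gale--Shapley algorithm returns a stable matching \cite{GS}.

\subsection{Matchings on Partial Orderings}

A \emph{bipartite partial ordering} divides each agent's partners into an ordered list of \emph{cells}. A \emph{refinement} is a profile obtained by ordering the members of every cell.

\begin{definition}[Super-Stability]
A pair outside a matching \textbf{super-blocks} if each member is unmatched or puts the other in a cell at least as good as that of its match. A matching without such pairs is \textbf{super-stable}.
\end{definition}

\section{Structural Properties}

Each refinement has a set of stable matchings, called its lattice. Following \cite{LWEL}, the lattices form a \emph{single island} if some matching belongs to all of them. We call such a matching \emph{centroidal}. We never use the lattice operations.

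\begin{theorem}\label{thm:island}
\textbf{Single Islands:} A matching is stable under every refinement if and only if it is super-stable. Hence there is a single island exactly when a super-stable matching exists. If the true profile is a refinement, every centroidal matching is truly stable.
\end{theorem}

\begin{proof}
A pair that blocks under a refinement super-blocks. Conversely, if $(a,b)$ super-blocks, let $a$ put $b$ first within its cell, and let $b$ do the same with $a$. Then $(a,b)$ blocks under any such refinement. The other claims follow from the definitions.
\end{proof}

\section{Online Learning}

\paragraph{Interaction Protocol:} In a \emph{sweep}, every agent compares every two of its partners once. As in \cite[Algorithm~2, \S B.3, \S C.1]{LWEL}, a sweep costs $NK$ rounds, one \emph{visit} to each pair in $\A\times\B$. At time $\Ts$ the learner commits to a matching and plays it thereafter.

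\paragraph{Feedback Mechanism:} We use the usual device of drawing all outcomes in advance. Let $X^q_{c,ik}=1-X^q_{c,ki}$ indicate that $i$ beats $k$ in agent $c$'s $q$th comparison of the two. Distinct comparisons are independent. Set $X^q_{c,ii}=1/2$. To give meaning to partial sweeps, we let the $q$th visit to $(a,b)$ reveal the rows $X^q_{a,b\,\cdot}$ and $X^q_{b,a\,\cdot}$. Thus $r$ visits to every pair reveal exactly $r$ sweeps.

\paragraph{Definition of Regret:} $\Reg$ counts the rounds up to $T\ge2$ in which the matching played is unstable. A visit matches only one pair, so it costs $1$. Consequently $\Reg\ge\min\{\Ts,T\}$, with equality unless the learner commits to an unstable matching before $T$.

\subsection{The Bradley--Terry Model and Win Rates}

Agent $c$ has $m\in\{N,K\}$ partners, with distinct positive parameters $\theta_1,\dots,\theta_m$ summing to $1$. We omit the index $c$ when it is fixed. The true ranking sorts these parameters in decreasing order, and $\E X^q_{ik}=\theta_i/(\theta_i+\theta_k)$. Let $M=\max_{c,i,j}\theta_{c,i}/\theta_{c,j}$, and let $\Delta>0$ be any number such that, for every agent,
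\begin{equation}\label{eq:gap}
\theta_i-\theta_j\ge\Delta\,\theta_i\qquad\text{whenever }\theta_i>\theta_j.
\end{equation}
Since $\theta_i\le1$, one valid choice is the parameter gap $\Delta_0=\min_{c,\,i\ne j}|\theta_{c,i}-\theta_{c,j}|$. Consecutive parameters differ by at least $\Delta\min_k\theta_k$, and $\Delta<1$, so
\begin{equation}\label{eq:size}
M\ge1+(\bar N-1)\Delta\ge\bar N\Delta.
\end{equation}
Define the \emph{score} of $i$ under a positive vector $x$, and its \emph{win rate} after $r$ visits, by
\[
s_i(x)=\frac1m\sum_{k=1}^m\frac{x_i}{x_i+x_k},
\qquad
\hat s_i(r)=\frac1{mr}\sum_{q=1}^r\sum_{k=1}^m X^q_{ik}.
\]
The win rate is an average of $mr$ independent variables in $[0,1]$, and its mean is $s_i(\theta)$.

\begin{lemma}\label{lem:score}
\textbf{Scores Preserve Order:}
\textup{(i)} If $\theta_i>\theta_j$, then $s_i(\theta)-s_j(\theta)\ge\Delta/(4M)$.
\textup{(ii)} After $r$ sweeps, the maximum-likelihood estimate $\hat\theta$, if it exists, orders the partners as the win rates do.
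\end{lemma}

\begin{proof}
Subtracting term by term gives
\begin{equation}\label{eq:identity}
s_i(x)-s_j(x)=\frac1m\sum_{k=1}^m\frac{(x_i-x_j)\,x_k}{(x_i+x_k)(x_j+x_k)}.
\end{equation}
For (i), take $x=\theta$. By \eqref{eq:gap} and $\theta_j<\theta_i$, each summand is at least
\[
\Delta\,\frac{\theta_i\theta_k}{(\theta_i+\theta_k)^2}
\ge\Delta\,\frac{\min\{\theta_i,\theta_k\}}{4\max\{\theta_i,\theta_k\}}
\ge\frac{\Delta}{4M}.
\]
For (ii), the log-likelihood is invariant under scaling $x$, and its derivative in $\log x_i$ is $mr(\hat s_i(r)-s_i(x))$. So $s_i(\hat\theta)=\hat s_i(r)$ for all $i$. By \eqref{eq:identity} at $x=\hat\theta$, the differences $\hat s_i(r)-\hat s_j(r)$ and $\hat\theta_i-\hat\theta_j$ have the same sign.
\end{proof}

\subsection{The Regret of $\ETG$}

Set
\[
L=\log(4NKT^2),\qquad w(r)=\sqrt{\frac{L}{2mr}},\qquad
I_i(r)=[\hat s_i(r)-w(r),\ \hat s_i(r)+w(r)].
\]
$\ETG$ performs sweeps and checks these intervals after $r=1,2,4,\dots$ of them. It stops when every agent's intervals are pairwise disjoint. It then commits to the Gale--Shapley matching of the profile obtained by sorting win rates. By Lemma~\ref{lem:score}(ii), this is the maximum-likelihood profile used in \cite{LWEL} whenever that profile is defined.

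\begin{theorem}\label{thm:regret}
\textbf{Logarithmic Regret:} For every market and every $T\ge2$,
\[
\E\,\Reg^{\ETG}\le\frac{256M^2\bar N}{\Delta^2}\,L+1
\le\frac{512M^2\bar N}{\Delta^2}\log\frac{2M^2T}{K\Delta^2}+1.
\]
With $M$ absorbed into the constant, this is $O\big(\frac{\bar N}{\Delta^2}\log\frac{T}{K\Delta^2}\big)$.
\end{theorem}

\begin{proof}
Let $G$ be the event that $s_i(\theta)\in I_i(r)$ for every agent, every partner $i$ and every $1\le r\le T$. By Hoeffding's inequality \cite{Hoeffding}, an average of $n$ independent $[0,1]$-valued variables misses its mean by more than $w$ with probability at most $2e^{-2nw^2}$. Hence
\[
\Prb(G^c)\le 2NK\cdot T\cdot2e^{-L}=1/T,
\]
and $G^c$ contributes at most $1$ to the expected regret.

Suppose $G$ holds. Disjoint intervals lie in the order of the scores, which is the true order by Lemma~\ref{lem:score}(i). So a commitment made by time $T$ uses the true profile and is stable.

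Put $r_0=128M^2L/(\underline N\Delta^2)$, which is at least $1$ by \eqref{eq:size}. Let $R$ be the power of two in $(r_0,2r_0]$. Then $4w(R)<\Delta/(4M)$ for every agent, so any two of its scores are more than $4w(R)$ apart. If $R\le T$, the intervals $I_i(R)$ contain these scores and have length $2w(R)$, so they are disjoint and $\Ts\le NKR$. If $R>T$, then $T\le NKR$. In either case
\[
\Reg=\min\{\Ts,T\}\le 2NKr_0=256M^2\bar NL/\Delta^2.
\]
For the second bound, use $L\le2\log(2\bar NT)$ and $\bar N\le M^2/(K\Delta^2)$, which follows from \eqref{eq:size}.
\end{proof}

\subsection{The Dominance of $\LID$}

$\LID$ may visit pairs unequally often. Agent $c$'s current interval for partner $i$ is $I_{c,i}(r)$, where $r$ is the largest power of two not exceeding the number of visits to $\{c,i\}$. Before the first visit it is $\mathbb R$. Thus both algorithms use the same confidence sequences. A comparison $(c;i,j)$, with $i\ne j$, is \emph{unresolved} if its two current intervals meet. The connected components of the union of $c$'s intervals, read from right to left, define its cells.

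We formalise Algorithm~1 of \cite{LWEL} as the following loop, with any enumeration budget $1\le B\le\infty$.
\begin{enumerate}
\item If there are at most $B$ refinements and their lattices form a single island, commit to a centroidal matching.
\item Otherwise, choose a set $S$ of pairs that contains $\{c,i\}$ and $\{c,j\}$ for some unresolved comparison $(c;i,j)$. Visit each least-visited member of $S$ once, and repeat.
\end{enumerate}
Step 2 is always possible: if all comparisons are resolved, there is only one refinement, and step 1 commits.

The choice of $S$ may depend on the whole history. Taking all pairs at $c$ completes $c$'s next round-robin, the targeted step of \cite{LWEL}. Taking just $\{c,i\}$ and $\{c,j\}$ samples the wider interval of a chosen comparison. Taking $S=\A\times\B$ gives the shared schedule assumed in their proof.

For either algorithm, let $\Delta^{\mathsf{ALG}}$ be the largest $d$ such that correctly resolving all comparisons with $|\theta_i-\theta_j|\ge d$ suffices to meet its stopping condition.

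\begin{theorem}\label{thm:dom}
\textbf{Pathwise Dominance:} On every table of outcomes, and for all choices of $S$, $\LID$ visits no pair more often than $\ETG$ does before stopping. Moreover,
\[
\Ts^{\LID}\le\Ts^{\ETG},\qquad \Delta^{\LID}\ge\Delta^{\ETG},
\]
\[
\E\,\Reg^{\LID}\le\E\,\Reg^{\ETG}+1\le2\,\E\,\Reg^{\ETG}.
\]
\end{theorem}

\begin{proof}
If $\ETG$ never stops, the claims about visits and stopping are trivial. Otherwise it stops after $R$ sweeps, where $R$ is a power of two. Suppose that all visit counts of $\LID$ are at most $R$, as they are initially. A comparison whose two pairs both have count $R$ uses the final intervals of $\ETG$, so it is resolved. Hence the least count in $S$ is below $R$, and all counts are still at most $R$ after step 2. By induction, $\LID$ stops within $NKR=\Ts^{\ETG}$ visits.

$\ETG$ must resolve every comparison, and doing so also stops $\LID$. This gives $\Delta^{\LID}\ge\Delta_0=\Delta^{\ETG}$.

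On $G$, the true profile is a refinement at all times up to $T$. So any matching to which $\LID$ commits by then is stable, by Theorem~\ref{thm:island}. Therefore, on $G$,
\[
\Reg^{\LID}=\min\{\Ts^{\LID},T\}\le\min\{\Ts^{\ETG},T\}\le\Reg^{\ETG}.
\]
Finally, $G^c$ contributes at most $1$, and $\Reg^{\ETG}\ge1$.
\end{proof}

Since $\LID$ reads only outcomes that $\ETG$ reads, stopping dominance also holds when individual comparisons are counted. Section~\ref{app:duel} treats the variant that samples one comparison per round.

\section{Conclusion}

The logarithmic regret of $\ETG$ follows from identity \eqref{eq:identity} and one union bound. It passes to $\LID$ because an unresolved comparison always involves a pair that $\ETG$ would still visit. Neither step needs an error bound for the estimated parameters, or any fact about rotations. The appendices treat other conventions and are not used in these proofs.

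\section*{AI Use Statement}

This note was written by an AI system. Its proofs have not been formally verified.

\appendix

\section{Statistical Theory: Other Confidence Rules}

\subsection{Intervals on the Parameters}\label{app:mle}

Put $\delta=8Mw(r)$. This is the radius of \cite[\S C.1]{LWEL}, with the logarithm enlarged to cover all agents and epochs. Normalise $\hat\theta$ to sum to $1$. Let $J_i$ be the closed interval with centre $\hat\theta_i$ and half-width $\hat\theta_i\delta/(1-\delta)$. If $\delta>1/2$ or $\hat\theta$ does not exist, set $J_i=\mathbb R$.

\begin{proposition}
With $J_i$ in place of $I_i$, Theorem~\ref{thm:regret} holds with its leading constants multiplied by $4$.
\end{proposition}

\begin{proof}
Work on $G$, with $r\le T$ and $\delta\le1/2$. Write $e_i=\hat s_i(r)-s_i(\theta)$, so that $|e_i|\le w=w(r)$.

\emph{Existence.} The normalised estimate exists and is unique if every nonempty proper set $U$ of partners has lost a comparison to its complement \cite{Zermelo,Ford}. Suppose some $U$ has not. Comparisons within $U$ or within its complement cancel, so
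\[
\sum_{i\in U}e_i=-\sum_{k\notin U}e_k
=\frac1m\sum_{i\in U,\,k\notin U}\frac{\theta_k}{\theta_i+\theta_k}
\ge\frac{|U|(m-|U|)}{2Mm}\ge\frac{\min\{|U|,m-|U|\}}{4M}.
\]
This forces $w\ge1/(4M)$, contradicting $\delta\le1/2$.

\emph{Accuracy.} We use the extreme-ratio idea of Simons and Yao \cite{SY}. Let $u_k=\hat\theta_k/\theta_k$ have maximum $u_i\ge1$ and minimum $u_j\le1$. The likelihood equations give, for each $l$,
\[
e_l=\frac1m\sum_k(u_l-u_k)\,\frac{\theta_l\theta_k}{(u_l\theta_l+u_k\theta_k)(\theta_l+\theta_k)}.
\]
The last fraction is at least $1/(4Mu_i)$, and $u_j\le u_k\le u_i$. Hence $2w\ge e_i-e_j\ge(u_i-u_j)/(4Mu_i)$, that is, $u_j/u_i\ge1-\delta$. So every $u_k$ lies in $[1-\delta,(1-\delta)^{-1}]$, and
\[
\theta_k\in J_k\subseteq\big[(1-2\delta)\theta_k,\ (1-\delta)^{-2}\theta_k\big].
\]

\emph{Stopping.} Since $(1-2\delta)(1-\delta)^2\ge1-4\delta$, the intervals are disjoint by \eqref{eq:gap} once $4\delta<\Delta$. This holds for $r>4r_0$. The proof of Theorem~\ref{thm:regret} now applies with $4r_0$ in place of $r_0$.
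\end{proof}

\subsection{Intervals on Single Comparisons}\label{app:duel}

Now let each exploration round reveal one comparison and cost $1$. After $n$ samples of $(c;i,j)$, put an interval of half-width $\sqrt{L'/(2n)}$ around the observed frequency, where $L'=\log(2\bar N^3T^2)$. The comparison is resolved once this interval excludes $1/2$. As in successive elimination \cite{EMM}, sample only unresolved comparisons, in any order. Commit as soon as some matching is stable under every profile consistent with the resolved ones.

\begin{proposition}
This variant of $\LID$ has expected regret at most
\[
\frac{60(N+K)L'}{\Delta_0^2}+1\le\frac{180(N+K)}{\Delta_0^2}\log\frac{4T}{K\Delta_0^2}+1,
\]
with no dependence on $M$.
\end{proposition}

\begin{proof}
There are at most $\bar N^3$ comparisons. By Hoeffding's inequality, with probability at least $1-1/T$ all their intervals with $n\le T$ contain their means. On this event any commitment by time $T$ is stable.

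Fix an agent and label its partners so that $\theta_1>\dots>\theta_m$. For $i<j$, the win probability exceeds $1/2$ by $(\theta_i-\theta_j)/(2(\theta_i+\theta_j))$. So the number of samples of this comparison up to time $T$ is at most
\[
1+8L'\Big(\frac{\theta_i+\theta_j}{\theta_i-\theta_j}\Big)^2
\le9L'\Big(\frac{\theta_i+\theta_j}{\theta_i-\theta_j}\Big)^2
\le\frac{36L'\,\theta_i^2}{(j-i)^2\Delta_0^2}.
\]
Since $\sum_i\theta_i^2\le1$ and $36\sum_{d\ge1}d^{-2}<60$, the agent uses at most $60L'/\Delta_0^2$ samples. Sum over agents and add $1$ for the failure event. Finally, $(\bar N-1)\Delta_0\le1$ gives $\bar N\le4/(K\Delta_0^2)$, and $L'\le3\log(\bar NT)$.
\end{proof}

\section{Auxiliary Lemma and Counterexamples}\label{app:counter}

The following is a standard two-point argument.

\begin{lemma}\label{lem:lower}
Suppose every agent of $\A$ ranks $b_1$ first, and the two largest parameters of $b_1$ have ratio $(1+\varepsilon):(1-\varepsilon)$. Let $R=\lfloor1/(8\varepsilon^2)\rfloor\ge1$ and $T=2NKR$. Any learner that performs sweeps and then commits has expected regret at least $NKR/4$, either in this market or in the one with those two parameters exchanged.
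\end{lemma}

\begin{proof}
In each market, every stable matching gives $b_1$ its favourite. The laws $\Prb_1,\Prb_2$ of the first $R$ sweeps have Kullback--Leibler divergence
\[
D=R\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4R\varepsilon^2\le\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{D/2}\le1/2$. Let $E$ be the event that the learner commits within $R$ sweeps and gives $b_1$ its favourite from the first market. Then $\Prb_1(E^c)+\Prb_2(E)\ge1/2$. The regret is at least $NKR$ on $E^c$ in the first market, and on $E$ in the second.
\end{proof}

In the next three examples every agent of $\A$ ranks $b_1$ first, and $T$ is as in the lemma. Unless stated otherwise, an agent with $m$ partners has parameters proportional to $m+1,\dots,2m$. Their ratios are below $2$, and their smallest difference is $2/(m(3m+1))$.

\paragraph{The Larger Side:} Take $N=2$ and give $b_1$ the parameters $(1\pm\varepsilon)/2$, with $\varepsilon=1/(4K^2)$. Then $M<2$ and $\Delta_0=\varepsilon$. Lemma~\ref{lem:lower} gives regret $\Omega(K/\Delta_0^2)$, while \eqref{eq:target} with a leading $N$ would give $O(\log K/\Delta_0^2)$.

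\paragraph{The Reciprocal Gap:} Take $N=K$. Then $\min_{i\ne j}|1/\theta_i-1/\theta_j|=(3K+1)/(8K-4)\in[3/8,1]$ and $\varepsilon=1/(4K-1)$. The lemma gives regret $\Omega(K^4)$, while \eqref{eq:target} with this gap would give $O(K\log K)$.

\paragraph{The Dependence on $M$:} Take $N=K$ large and $\varepsilon=K^{-2}$. Give $b_1$ two parameters $(1\pm\varepsilon)/3$, and divide the remaining third among its other $K-2$ partners in the default proportions. Then $\Delta_0=\Theta(K^{-2})$. The lemma gives regret $\Omega(K^2/\Delta_0^2)$, while \eqref{eq:target} with an absolute constant would give $O(K\log K/\Delta_0^2)$. So the constant for $\ETG$ must depend on $M$, as it does in \cite[\S B.3]{LWEL}.

\paragraph{The Horizon in the Radius:} The half-width $\sqrt{6\log t/T_{a,b}}$ also appears in \cite[\S C.2]{LWEL}, where $t$ is the current time and $T_{a,b}$ is a sample count. It is not the radius analysed there, and it cannot give sublinear expected regret. Take $N=K=2$, with both agents of $\A$ ranking $b_1$ first. Consider outcomes in which, at each check with $r\ge4$, the favourite of $b_1$ has won a quarter of its comparisons and every other agent's favourite has won three quarters. The half-widths exceed $1$ for $r\le2$ and then tend to zero. So the learner commits at a time independent of $T$ and gives $b_1$ its second choice. This finite sequence of outcomes has positive probability, so the expected regret is $\Omega(T)$.

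\paragraph{The Direction of the Gap Inequality:} Take $N=K=3$ and $B=\infty$. Give every agent the parameters $4/7,2/7,1/7$, with $a_i$ and $b_i$ ranking each other first. The matching $\{(a_i,b_i):i=1,2,3\}$ is super-stable once every first choice is separated from the other two partners. Hence $\Delta^{\LID}\ge2/7>1/7=\Delta^{\ETG}$.

\end{document}
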